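# Homogenization of an optimal control problem for suitable weak solutions of the Navier–Stokes–Cahn–Hilliard system in a perforated 3D torus at fixed Reynolds number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tracking problem with an unconstrained distributed $L^2$ control for the Navier–Stokes–Cahn–Hilliard system on the three-dimensional torus. The torus is perforated by smooth free-slip obstacles of size $O(\varepsilon^3)$ whose centres are $\varepsilon$-separated, so the critical size is included. The Reynolds number is fixed and the data may be large. The states are suitable weak solutions, the limiting initial velocity lies in $H^1$, and the initial phase is well prepared in $H^2$. We prove that the control problems $\Gamma$-converge to a control problem for the Navier–Stokes–Brinkman–Cahn–Hilliard system. The optimal values converge, and optimal controls converge strongly along subsequences. Neither uniqueness nor regularity of the limit flow is assumed. The main step shows that every suitable weak solution of the limit system, singular or not, is a limit of suitable weak solutions in the perforated domains whose controls converge strongly in $L^2$. Its proof uses partial regularity to translate the singularities off the obstacles.

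**Keywords:** homogenization, optimal control, $\Gamma$-convergence, suitable weak solutions, partial regularity, Brinkman's law.

**MSC 2020:** 35B27, 35Q30, 49J45, 76D55.

## 1. Introduction

Chakrabortty, Dutta and Mahato [9] homogenized an optimal control problem (OCP) for a Navier–Stokes–Cahn–Hilliard (NSCH) system in a three-dimensional domain with many small obstacles. Their recovery sequence keeps the control fixed and identifies the limit of the states by uniqueness. To obtain a uniquely solvable limit system they let the Reynolds number tend to zero, which removes inertia. We treat a fixed Reynolds number. The limit then contains the full three-dimensional Navier–Stokes equations, and the recovery sequence has to follow a prescribed weak solution through its singularities.

**The state system.** Let $\Omega=\mathbb R^3/\mathbb Z^3$ and $S=(0,T)$. The fluid domain $\Omega_\varepsilon$ is obtained by removing copies of a smooth obstacle, scaled by $a=O(\varepsilon^3)$ and centred at $\varepsilon$-separated points $x_k$. In $S\times\Omega_\varepsilon$ we consider
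$$
\begin{aligned}
&\partial_tu+\mathrm{Re}\,u\cdot\nabla u-\operatorname{div}(2\nu Du)+\nabla p+\lambda\phi\nabla\mu=\theta,\qquad \operatorname{div}u=0,\\
&\partial_t\phi+u\cdot\nabla\phi-\Delta\mu+G(\phi)=0,\qquad \mu=-\Delta\phi+F'(\phi),
\end{aligned}\tag{1.1}
$$
with fixed $\mathrm{Re},\nu,\lambda>0$. On $\partial\Omega_\varepsilon$ we impose $\partial_n\phi=\partial_n\mu=0$ and the free-slip conditions
$$u\cdot n=0,\qquad n\times(Du)n=0.\tag{1.2}$$
The homogenized system is (1.1) on $\Omega$, with the Brinkman term $\nu\varrho Mu$ added to the left of the momentum equation. Here $M$ is the free-slip resistance matrix of the obstacle and $\varrho\,dx=\lim a\sum_k\delta_{x_k}$.

**The control problem.** For $\beta>0$ and targets $u_d,\phi_d$, the cost is
$$
J_\varepsilon=\frac12\|u-u_d\|^2_{L^2(S\times\Omega_\varepsilon)}+\frac12\|\phi-\phi_d\|^2_{L^2(S;H^1(\Omega_\varepsilon))}+\frac\beta2\|\theta\|^2_{L^2(S\times\Omega_\varepsilon)}.\tag{1.3}
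$$
As in [9], it is minimized over control–state pairs. Our states are suitable weak solutions, that is, weak solutions satisfying the local energy inequality.

**Main results.** Let the initial velocities converge in $L^2$ to a field in $H^1$, and let the initial phases be well prepared in $H^2$ (Section 3.2). Limits of suitable solutions with bounded controls are suitable solutions of the homogenized system. Conversely, *every* suitable solution of the homogenized system is such a limit, with controls converging strongly in $L^2$ (Theorems 4.1–4.3). Hence the OCPs $\Gamma$-converge, their values converge, and optimal controls converge strongly along subsequences (Theorem 4.4).

To prove the converse we prescribe the microscopic velocity and define the control as the residual. The difficulty is to make the residual converge in $L^2$, since $\partial_tu$, $\Delta u$ and $u\cdot\nabla u$ need not belong to $L^2$. We use only two operations on $u$, which never produce these terms: a rigid translation and the addition of a more regular field. An average over translations of size $\varepsilon$ places every obstacle at distance at least $c\varepsilon^{9/4}$ from the singularities, at all times. The boundary conditions are then restored by correctors on several scales, one of which accounts for inertia near the obstacles.

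Our setting is narrower than that of [9] in other respects. There is no outer wall, because we translate the solution. The obstacle is smooth, and the initial data are more regular. We make no claim about weak solutions that satisfy only the global energy inequality.

Brinkman's law for critically small holes was derived by Allaire [2], and in [3] under slip conditions, by the oscillating test functions of Cioranescu and Murat [11]. The evolutionary no-slip case is treated in [14]. For NSCH systems, subcritical holes are studied in [10, 20] and critical no-slip holes by Pan and Wang [22]. For evolutionary problems, these works show that limits of weak solutions are weak solutions. They do not determine which solutions are limits.

The $\Gamma$-convergence framework for OCPs is due to Buttazzo and Dal Maso [6]; see also [13, 17]. Recovery sequences are obtained from a Lipschitz condition in [13] and from uniqueness in [9]. Such stability is not available for large three-dimensional flows. Finite-time blow-up under smooth forcing has been established in [21] (see also [19]), and nonuniqueness with singular forces or data in [1, 16]. We know of no earlier recovery theorem in perforated domains that covers singular Navier–Stokes flows.

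Several ingredients are borrowed. The decay iteration in Section 7 is that of Caffarelli, Kohn and Nirenberg [7], in Kukavica's form for $L^2$ forces [18]. Robinson and Sadowski [25] used the smallness of the singular set to show that almost every particle path avoids it, and our choice of translation is in the same spirit. Slip pressures are estimated through a Neumann problem in [5]; we make this estimate uniform in $\varepsilon$. The inertial corrector is the classical second Stokes approximation [23], and the feedback in Section 8.3 is of the type used by Barbu [4]. Cut-off errors near a singular flow are also absorbed into the force in [8], for a different purpose.

Sections 2 and 3 fix the notation and the setting, and Section 4 states the results. Section 5 contains the uniform estimates and the correctors. Section 6 passes to the limit, Section 7 proves the partial regularity estimate, and Section 8 constructs the recovery sequence. Section 9 treats the OCPs.

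## 2. Notation and function spaces

The parameter $\varepsilon$ runs through a sequence tending to zero and is always taken sufficiently small. We put $\Omega_0=\Omega$, $Q_\varepsilon=S\times\Omega_\varepsilon$ and $Q=Q_0$. Functions on $\Omega$ are identified with periodic functions on $\mathbb R^3$. In convergence statements, functions on $\Omega_\varepsilon$ and their gradients are each extended by zero.

We write $Dv$ for the symmetric gradient, $\|\cdot\|_q$ for spatial $L^q$ norms, $\langle h\rangle_X$ for the mean of $h$ over $X$, and $L^2_0$ for the mean-zero subspace of $L^2$. The Leray projection on $\Omega$ is $\mathbb P$, and $\mathcal M$ is the Hardy–Littlewood maximal operator. For $\varepsilon\ge0$ let
$$
\mathbf H^1_\varepsilon=\{v\in H^1(\Omega_\varepsilon)^3:v\cdot n=0\},\qquad V_\varepsilon=\{v\in\mathbf H^1_\varepsilon:\operatorname{div}v=0\}.
$$
Let $H_\varepsilon$ be the $L^2$ closure of $V_\varepsilon$, and $\mathfrak U_\varepsilon=L^\infty(S;H_\varepsilon)\cap L^2(S;V_\varepsilon)$.

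We set $W^{2,1}(I\times X)=L^2(I;H^2(X))\cap H^1(I;L^2(X))$. For smooth bounded $X$, its elements lie in $C(\bar I;H^1)\cap L^{10}(I\times X)$ and have gradients in $L^{10/3}(I\times X)$. Repeated indices $i,j$ are summed. Constants $C$ do not depend on $\varepsilon$ or $k$.

## 3. Problem setting

### 3.1. Domain description

Let $\mathcal O$ be a domain with $C^\infty$ boundary such that $0\in\mathcal O$, $\overline{\mathcal O}\subset B_{1/2}$, and $\mathcal O^e=\mathbb R^3\setminus\overline{\mathcal O}$ is connected. The centres $x_k=x_k^\varepsilon\in\Omega$ and the size $a=a_\varepsilon$ satisfy
$$
|x_k-x_l|\ge\varepsilon\ \ (k\ne l),\qquad 0<a\le C\varepsilon^3,\qquad a\sum_k\delta_{x_k}\overset{*}{\rightharpoonup}\varrho\,dx .\tag{3.1}
$$
There are $O(\varepsilon^{-3})$ centres. The first two conditions imply the third along a subsequence, with $0\le\varrho\in L^\infty(\Omega)$. For a lattice of period $\varepsilon$ and $a=\varepsilon^\alpha$, one has $\varrho=0$ if $\alpha>3$ and $\varrho=1$ if $\alpha=3$. We set
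$$
\Omega_\varepsilon=\Omega\setminus\bigcup_k(x_k+a\overline{\mathcal O}),\qquad B^k=B_{\varepsilon/4}(x_k),\qquad d_k=|x-x_k|.
$$
Note that $d_k\ge ca$ in $\Omega_\varepsilon$.

We recall the exterior free-slip problem; see [3], [26] and [15, Theorem V.3.2]. Let $Y$ be smooth and solenoidal on $\overline{\mathcal O^e}$. By Korn's inequality and the Lax–Milgram lemma there is a unique solution $(W[Y],q[Y])$ of
$$
-\Delta W+\nabla q=0,\quad\operatorname{div}W=0\ \text{ in }\mathcal O^e,\qquad Y+W\text{ satisfies (1.2) on }\partial\mathcal O,
$$
with $W\in L^6$ and $\nabla W,q\in L^2$. It is smooth up to the boundary. Let $\mathsf S=\frac1{8\pi}(I\Delta-\nabla^2)|y|$ and $\mathsf s=y/(4\pi|y|^3)$ be the Stokes fundamental solution. For some $\mathbf c[Y]\in\mathbb R^3$ and all $m\ge0$,
$$
|\nabla^m(W-\mathsf S\mathbf c)|+|y|\,|\nabla^m(q-\mathsf s\cdot\mathbf c)|=O(|y|^{-2-m}).\tag{3.2}
$$
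The resistance matrix is defined by $Me=-\mathbf c[e]$ for constant fields $e$. Equivalently, $Me$ is the outward flux of the stress $2DW[e]-q[e]I$ through any sphere enclosing $\mathcal O$. Integration by parts gives $Me\cdot e'=\int2DW[e]:DW[e']$, so $M$ is symmetric and positive definite.

### 3.2. Model assumptions

We take $F(s)=\frac14(s^2-1)^2$, a globally Lipschitz function $G$, and targets $u_d\in L^2(Q)^3$, $\phi_d\in L^2(S;H^1(\Omega))$. The initial data satisfy
$$
\begin{gathered}
u_0\in V_0,\qquad u_0^\varepsilon\in H_\varepsilon,\qquad u_0^\varepsilon\to u_0\ \text{ in }L^2(\Omega),\\
\phi_0\in H^2(\Omega),\quad\phi_0^\varepsilon\in H^2(\Omega_\varepsilon),\quad\partial_n\phi_0^\varepsilon=0,\quad\|\Delta\phi_0^\varepsilon\|_2\le C,\quad\phi_0^\varepsilon\to\phi_0\ \text{ in }L^2(\Omega).
\end{gathered}\tag{3.3}
$$
For $\varepsilon=0$, the symbols $u_0^\varepsilon,\phi_0^\varepsilon$ mean $u_0,\phi_0$.

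### 3.3. Weak formulation

**Definition 3.1.** Let $\varepsilon\ge0$, $g\in L^2(Q_\varepsilon)^3$ and $v_0\in H_\varepsilon$. A field $u\in\mathfrak U_\varepsilon$ is a *suitable flow* in $\Omega_\varepsilon$ with force $g$ and datum $v_0$ if there is $p\in L^{4/3}(S;L^2_0(\Omega_\varepsilon))$ with the following properties. For all $\zeta\in C^1_c([0,T);\mathbf H^1_\varepsilon)$,
$$
\int_{Q_\varepsilon}\big(-u\cdot\partial_t\zeta+\mathrm{Re}\,(u\cdot\nabla u)\cdot\zeta+2\nu Du:D\zeta-p\operatorname{div}\zeta-g\cdot\zeta\big)=\int_{\Omega_\varepsilon}v_0\cdot\zeta(0).\tag{3.4}
$$
For all $0\le\varphi\in C_c^\infty([0,T)\times\Omega)$,
$$
\begin{aligned}
\int_{Q_\varepsilon}2\nu|Du|^2\varphi\le{}&\int_{\Omega_\varepsilon}\tfrac12|v_0|^2\varphi(0)+\int_{Q_\varepsilon}\big(\tfrac12|u|^2\partial_t\varphi+g\cdot u\,\varphi\big)\\
&+\int_{Q_\varepsilon}\big[(\tfrac{\mathrm{Re}}2|u|^2+p)u-2\nu(Du)u\big]\cdot\nabla\varphi .
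\end{aligned}\tag{3.5}
$$

We always use the representative of $u$ that is weakly continuous in $L^2$. For $\varepsilon=0$, (3.5) is the usual local energy inequality of [7], because
$$\int_\Omega\big(2|Du|^2\varphi+2(Du)u\cdot\nabla\varphi\big)=\int_\Omega\big(|\nabla u|^2\varphi-\tfrac12|u|^2\Delta\varphi\big).$$

**Definition 3.2.** A *phase pair* for $u\in\mathfrak U_\varepsilon$ consists of $\phi\in L^\infty(S;H^1)\cap H^1(S;(H^1)^*)$ and $\mu\in L^2(S;H^1)$ such that $\phi(0)=\phi_0^\varepsilon$ and, for a.e. $t$ and all $\psi\in H^1(\Omega_\varepsilon)$,
$$
\begin{gathered}
\langle\partial_t\phi,\psi\rangle+(\nabla\mu-\phi u,\nabla\psi)+(G(\phi),\psi)=0,\\
(\mu,\psi)=(\nabla\phi,\nabla\psi)+(F'(\phi),\psi).
\end{gathered}\tag{3.6}
$$

By Lemma 5.4, each $u\in\mathfrak U_\varepsilon$ has exactly one phase pair, and $\phi\nabla\mu\in L^2(Q_\varepsilon)$.

## 4. The control problems and main results

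The assumptions of Sections 3.1 and 3.2 are in force throughout.

### 4.1. Homogenization of the flow

**Theorem 4.1 (Limits are suitable).** *Let $u^\varepsilon$ be suitable flows in $\Omega_\varepsilon$ with data $u_0^\varepsilon$ and forces $g^\varepsilon\rightharpoonup g$ in $L^2(Q)$. Along a subsequence,*
$$u^\varepsilon\to u,\qquad\nabla u^\varepsilon\rightharpoonup\nabla u\qquad\text{in }L^2(Q),\tag{4.1}$$
*where $u$ is a suitable flow in $\Omega$ with datum $u_0$ and force $g-\nu\varrho Mu$.*

**Theorem 4.2 (Every suitable flow is a limit).** *Let $g\in L^2(Q)^3$, and let $u$ be any suitable flow in $\Omega$ with datum $u_0$ and force $g-\nu\varrho Mu$. There are suitable flows $u^\varepsilon$ in $\Omega_\varepsilon$, with data $u_0^\varepsilon$ and forces $g^\varepsilon$, such that (4.1) holds for the whole sequence and*
$$g^\varepsilon\to g\quad\text{strongly in }L^2(Q).$$

### 4.2. The control problems

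For $\varepsilon>0$, the admissible set $\mathcal A_\varepsilon$ consists of all $\Xi=(\theta,u,\phi,\mu)$ such that $\theta\in L^2(Q_\varepsilon)^3$, $(\phi,\mu)$ is the phase pair of $u$, and $u$ is a suitable flow with datum $u_0^\varepsilon$ and force $\theta-\lambda\phi\nabla\mu$. The set $\mathcal A_0$ is defined likewise on $\Omega$, with force $\theta-\lambda\phi\nabla\mu-\nu\varrho Mu$. For $\varepsilon\ge0$, the problem $(\mathrm{OP}_\varepsilon)$ is to minimize (1.3) over $\mathcal A_\varepsilon$. Its value is denoted by $\mathbf m_\varepsilon$.

### 4.3. $\Gamma$-convergence and homogenization of the control problem

Following [9], we write $\Xi^\varepsilon\overset{\rm oc}\rightharpoonup\Xi$ if (4.1) holds, $\phi^\varepsilon\to\phi$ in $C([0,T];L^2(\Omega))$, and
$$
\nabla\phi^\varepsilon\to\nabla\phi,\qquad(\theta^\varepsilon,\mu^\varepsilon,\nabla\mu^\varepsilon)\rightharpoonup(\theta,\mu,\nabla\mu)\qquad\text{in }L^2(Q).
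$$

**Theorem 4.3 (Sequential $\Gamma$-convergence).**

(i) *If $\Xi^\varepsilon\in\mathcal A_\varepsilon$ and $J_\varepsilon(\Xi^\varepsilon)\le C$, then a subsequence oc-converges. Along every oc-convergent subsequence, the limit $\Xi$ lies in $\mathcal A_0$ and $J_0(\Xi)\le\liminf J_\varepsilon(\Xi^\varepsilon)$.*

(ii) *For every $\Xi\in\mathcal A_0$ there are $\Xi^\varepsilon\in\mathcal A_\varepsilon$ with $\Xi^\varepsilon\overset{\rm oc}\rightharpoonup\Xi$, $\theta^\varepsilon\to\theta$ strongly in $L^2(Q)$, and $J_\varepsilon(\Xi^\varepsilon)\to J_0(\Xi)$.*

*Thus the costs, extended by $+\infty$ outside the admissible sets, are equicoercive and sequentially $\Gamma$-converge.*

**Theorem 4.4 (Homogenization of the OCP).** *The problems $(\mathrm{OP}_\varepsilon)$ and $(\mathrm{OP}_0)$ have solutions, and $\mathbf m_\varepsilon\to\mathbf m_0$. Every sequence of solutions of $(\mathrm{OP}_\varepsilon)$ has an oc-convergent subsequence. Along any such subsequence the limit solves $(\mathrm{OP}_0)$ and the controls converge strongly in $L^2(Q)$.*

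**Remark 4.5.** Singular states do occur in $\mathcal A_0$. Let $u_0=0$, and place a rescaled copy of the compactly supported blow-up solution of [21, 19] in $Q$. By Lemma 5.3 and weak–strong uniqueness, it extends to a suitable flow $u$ with a smooth force $f$. This state is admissible with the control $f+\nu\varrho Mu+\lambda\phi\nabla\mu$. Our proofs do not use this observation.

## 5. Preliminary results and a priori estimates

The substitution $u\mapsto(\mathrm{Re}/\nu)\,u(t/\nu,x)$ reduces all statements about flows to $\nu=\mathrm{Re}=1$, and phase pairs do not involve these constants. We therefore take $\nu=\mathrm{Re}=1$ in Sections 5–8.

### 5.1. Uniform inequalities and the pressure

By [9, Lemma 5.1] there are extension operators $E^\varepsilon:H^1(\Omega_\varepsilon)\to H^1(\Omega)$ with $\|E^\varepsilon v\|_2\le C\|v\|_2$ and $\|\nabla E^\varepsilon v\|_2\le C\|\nabla v\|_2$. A variant for vector fields also controls the symmetric gradient. These operators are constructed separately near each obstacle, so periodicity plays no role. They give, on $\Omega_\varepsilon$,
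$$
\|v\|_6\le C\|v\|_{H^1},\qquad\|v-\langle v\rangle_{\Omega_\varepsilon}\|_2\le C\|\nabla v\|_2,\qquad\|v\|_{H^1}\le C(\|v\|_2+\|Dv\|_2).\tag{5.1}
$$
By Hölder's inequality, $\|E^\varepsilon v\|_{L^2(\Omega\setminus\Omega_\varepsilon)}\le C\varepsilon^2\|v\|_{H^1}$. In particular, if $v^\varepsilon$ is bounded in $L^2(S;H^1(\Omega_\varepsilon))$ and $v^\varepsilon\rightharpoonup v$, then $\nabla v^\varepsilon\rightharpoonup\nabla v$.

**Lemma 5.1.** *If $h\in L^2_0(\Omega_\varepsilon)$, $-\Delta\psi=h$ in $\Omega_\varepsilon$ and $\partial_n\psi=0$, then $\|\nabla\psi\|_{H^1(\Omega_\varepsilon)}\le C\|h\|_2$.*

*Proof.* Let $K=\bigcup_kB_{2a}(x_k)$. For $v\in H^1(\Omega)$, split off the mean over $B^k$ and use the Hölder and Sobolev–Poincaré inequalities. Summing over $k$ gives
$$
\|v\|^2_{L^2(K)}\le Ca^2\|\nabla v\|_2^2+Ca^3\varepsilon^{-3}\|v\|_2^2\le Ca^2\|v\|_{H^1}^2 .
$$
Extend $h$ by zero and solve $-\Delta\psi_1=h$ on $\Omega$. Then $\|\nabla\psi_1\|_{H^1}\le C\|h\|_2$, and hence $\|\nabla\psi_1\|_{L^2(K)}\le Ca\|h\|_2$. For $z\in H^1(\Omega_\varepsilon)$,
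$$
\int_{\Omega_\varepsilon}\nabla(\psi-\psi_1)\cdot\nabla z=\int_{\Omega\setminus\Omega_\varepsilon}\nabla\psi_1\cdot\nabla E^\varepsilon z .
$$
Consequently,
$$\|\nabla(\psi-\psi_1)\|_{L^2(\Omega_\varepsilon)}+\|\nabla\psi\|_{L^2(K\cap\Omega_\varepsilon)}\le Ca\|h\|_2.\tag{5.2}$$
The local $H^2$ estimate for the Neumann problem near $\partial\mathcal O$, rescaled, reads
$$
\|\nabla^2\psi\|_{L^2(B_a(x_k)\cap\Omega_\varepsilon)}\le C\big\||h|+a^{-1}|\nabla\psi|\big\|_{L^2(B_{2a}(x_k)\cap\Omega_\varepsilon)}.
$$
If $x$ lies outside all the balls $B_a(x_k)$, then $\psi-\psi_1$ is harmonic in $B_{a/2}(x)$, so
$$|\nabla^2(\psi-\psi_1)(x)|^2\le Ca^{-2}\langle|\nabla(\psi-\psi_1)|^2\rangle_{B_{a/2}(x)}.$$
Sum the squares of the first estimate, integrate the second, and use (5.2). ∎

**Lemma 5.2.** *Every suitable flow satisfies $\|u\|_{\mathfrak U_\varepsilon}+\|p\|_{L^{4/3}(S;L^2)}\le C$, where $C$ depends on bounds for $\|v_0\|_2$ and $\|g\|_{L^2(Q_\varepsilon)}$ but not on $\varepsilon$.*

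*Proof.* Taking $\varphi=\varphi(t)$ in (3.5) and using (5.1) bounds $u$. With $\psi$ as in Lemma 5.1, $\nabla\psi$ belongs to $\mathbf H^1_\varepsilon$ and is orthogonal to $H_\varepsilon$. Testing (3.4) with $\chi(t)\nabla\psi$ therefore eliminates the time derivative and gives
$$\|p\|_2\le C\big(\|Du\|_2+\|u\|_3\|\nabla u\|_2+\|g\|_2\big)\quad\text{for a.e. }t.$$
The right side is bounded in $L^{4/3}(S)$, because $u$ is bounded in $L^4(S;L^3)$. ∎

**Lemma 5.3.** *Fix $\varepsilon\ge0$, $v_0\in H_\varepsilon$ and $g\in L^2(Q_\varepsilon)^3$.*

(i) *Let $\delta\ge0$ and $b\in C([0,T];H_\varepsilon)$. There are $\mathfrak f\in L^\infty(S;H_\varepsilon)$ and a suitable flow $u$ with datum $v_0$ and force $g+\mathfrak f$ such that $\|\mathfrak f\|_2\le\delta$ and $(\mathfrak f,u-b)=-\delta\|u-b\|_2$ for a.e. $t$.*

(ii) *Suitable flows with datum $v_0$ and forces $g_m\rightharpoonup g$ converge, along a subsequence and in the sense of (4.1), to a suitable flow with force $g$.*

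*Proof.* (i) Let $A$ be the operator on $H_\varepsilon$ associated with the form $2(Du,Dv)$ on $V_\varepsilon$. Its domain consists of the $H^2$ fields in $V_\varepsilon$ satisfying (1.2) [26]. Let $\Pi_m$ project onto its first $m$ eigenfunctions, and let $\mathbb P_\varepsilon$ project onto $H_\varepsilon$. Consider Leray's regularization
$$
\partial_tu_m+Au_m+\mathbb P_\varepsilon(\Pi_mu_m\cdot\nabla u_m)=\mathbb P_\varepsilon g+\mathfrak f_m,\qquad\mathfrak f_m=-\delta\frac{u_m-b}{\|u_m-b\|_2+1/m},
$$
with $u_m(0)=\Pi_mv_0$. The feedback is bounded and Lipschitz on $H_\varepsilon$, and $\|\Pi_mv\|_\infty\le C_{m,\varepsilon}\|v\|_2$. The contraction principle and the energy estimates therefore give a global solution in $W^{2,1}(Q_\varepsilon)$. It satisfies (3.4), and (3.5) with equality, with $\Pi_mu_m$ as the transporting velocity.

The projections $\Pi_m$ are uniformly bounded on $H_\varepsilon$ and $V_\varepsilon$, so the bounds of Lemma 5.2 hold uniformly in $m$. By the Aubin–Lions lemma, along a subsequence, $u_m$ and $\Pi_mu_m$ converge to some $u$ in $L^2(Q_\varepsilon)$. By interpolation they converge in $L^3(Q_\varepsilon)$ and $L^4(S;L^2)$. The gradients, the pressures and $\mathfrak f_m$ converge weakly. All terms in (3.4) and on the right of (3.5) converge, and the left of (3.5) is lower semicontinuous. Finally, $|(\mathfrak f_m,u_m-b)+\delta\|u_m-b\|_2|\le\delta/m$, which gives the identity for $\mathfrak f$.

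(ii) This is the same passage to the limit. ∎

### 5.2. The phase field

**Lemma 5.4.** (i) *Each $u\in\mathfrak U_\varepsilon$, $\varepsilon\ge0$, has a unique phase pair, and*
$$\|\phi\|_{L^\infty(Q_\varepsilon)}+\|\phi\|_{L^\infty(S;H^1)}+\|\partial_t\phi\|_{L^2(S;(H^1)^*)}+\|\mu\|_{L^2(S;H^1)}\le C,$$
*where $C$ depends on $u$ only through a bound for $\|u\|_{\mathfrak U_\varepsilon}$. With $\mathcal E(\phi)=\int_{\Omega_\varepsilon}(\frac12|\nabla\phi|^2+F(\phi))$, one has for all $t$*
$$
\mathcal E(\phi(t))+\int_0^t\|\nabla\mu\|_2^2=\mathcal E(\phi_0^\varepsilon)+\int_0^t\big[(\phi u,\nabla\mu)-(G(\phi),\mu)\big].\tag{5.3}
$$

(ii) *Let $u^\varepsilon$ be bounded in $\mathfrak U_\varepsilon$ and converge in $L^2(Q)$ to $u\in\mathfrak U_0$. Then $\phi^\varepsilon\to\phi$ in $C([0,T];L^2)$, $\mu^\varepsilon\rightharpoonup\mu$ in $L^2(Q)$, and*
$$(\nabla\phi^\varepsilon,\nabla\mu^\varepsilon,\phi^\varepsilon\nabla\mu^\varepsilon)\to(\nabla\phi,\nabla\mu,\phi\nabla\mu)\quad\text{strongly in }L^2(Q).$$
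*The same holds for sequences of velocities on a fixed $\Omega_\varepsilon$.*

*Proof.* **Step 1: Existence.** Let $\mathsf N$ be the nonnegative Neumann Laplacian on $\Omega_\varepsilon$. Galerkin approximations in its eigenbasis satisfy the energy identity and $\langle\mu\rangle_{\Omega_\varepsilon}=\langle F'(\phi)\rangle_{\Omega_\varepsilon}$. By (5.1),
$$
|(G(\phi),\mu)|\le C(1+\|\phi\|_2)(1+\|\phi\|_3^3+\|\nabla\mu\|_2)\le\tfrac14\|\nabla\mu\|_2^2+C(1+\mathcal E).\tag{5.4}
$$
Also $|(\phi u,\nabla\mu)|\le\frac14\|\nabla\mu\|_2^2+C\|u\|_3^2(1+\mathcal E)$. Grönwall's inequality and the Aubin–Lions lemma give a phase pair with the last three bounds.

**Step 2: Boundedness.** The Sobolev inequality in (5.1) implies $\|e^{-t(\mathsf N+1)}\|_{L^2\to L^\infty}\le Ct^{-3/4}$, with $C$ depending only on the Sobolev constant [12, Theorem 2.4.2]. The semigroup property improves the bound to $Ct^{-3/4}e^{-t/2}$. Integrating against $t^{-1/8}$ gives
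$$\|v\|_\infty\le C\|(\mathsf N+1)^{7/8}v\|_2 .$$
Any phase pair solves $\partial_t\phi+\mathsf N^2\phi=-\mathsf NF'(\phi)-G(\phi)+\mathfrak t$, where the transport term satisfies $\|(\mathsf N+1)^{-1/2}\mathfrak t\|_2\le\|\phi u\|_2$. Duhamel's formula and the spectral theorem yield
$$
\begin{aligned}
\|\phi(t)\|_\infty\le C\|(\mathsf N+1)\phi_0^\varepsilon\|_2&+C\int_0^t(t-s)^{-15/16}(1+\|\phi\|_6^3)\,ds\\
&+C\int_0^t(t-s)^{-11/16}\|\phi\|_6\|u\|_3\,ds .
\end{aligned}
$$
This is bounded, since $u\in L^4(S;L^3)$ and $\frac{11}{16}\cdot\frac43<1$.

It follows that $F'(\phi)$ and $\mathsf N\phi$ lie in $L^2(S;H^1)$. The chain rule then gives $\phi\in C([0,T];H^1)$ and (5.3). For uniqueness, test the equation for the difference $\psi$ of two phases with $\psi$. The transport term vanishes, and $F'$ is Lipschitz on bounded sets. Hence
$$\tfrac12\tfrac d{dt}\|\psi\|_2^2+\|\mathsf N\psi\|_2^2\le C\|\psi\|_2(\|\psi\|_2+\|\mathsf N\psi\|_2),$$
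and $\psi=0$.

**Step 3: Convergence.** The functions $E^\varepsilon\phi^\varepsilon$ are bounded in $L^\infty(S;H^1(\Omega))$. The zero extensions differ from them by $o(1)$ in $L^\infty(S;L^2)$ and have time derivatives bounded in $L^2(S;H^1(\Omega)^*)$. As in [9, Lemma 5.2], the Arzelà–Ascoli theorem gives compactness in $C([0,T];L^2)$. Smooth functions on $\Omega$ are admissible in (3.6), so every cluster point is the phase pair of $u$. Moreover,
$$\int_{Q_\varepsilon}|\nabla\phi^\varepsilon|^2=\int_{Q_\varepsilon}(\mu^\varepsilon-F'(\phi^\varepsilon))\phi^\varepsilon\to\int_Q|\nabla\phi|^2 ,$$
so $\nabla\phi^\varepsilon$ converges strongly.

By (3.3), $\mathsf N\phi_0^\varepsilon\rightharpoonup-\Delta\phi_0$. Since $\|\nabla\phi_0^\varepsilon\|_2^2=(\mathsf N\phi_0^\varepsilon,\phi_0^\varepsilon)$ and $\phi_0^\varepsilon$ is uniformly bounded, the initial energies converge. The products $\phi^\varepsilon u^\varepsilon$ converge strongly in $L^2(Q)$, so the right side of (5.3) converges. Lower semicontinuity of $\mathcal E(\phi^\varepsilon(T))$ gives $\limsup\|\nabla\mu^\varepsilon\|_{L^2(Q)}\le\|\nabla\mu\|_{L^2(Q)}$. Thus $\nabla\mu^\varepsilon$ converges strongly. So does $\phi^\varepsilon\nabla\mu^\varepsilon$, because $\phi^\varepsilon$ is bounded and converges in measure. The proof on a fixed domain is identical. ∎

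### 5.3. Correctors

Let $P(y)=U+Ly$ with $\operatorname{tr}L=0$, and put $|P|=|U|+|L|$.

**Lemma 5.5 (Inertial corrector).** *There is a smooth pair $(Z[P],\pi[P])$ on $\overline{\mathcal O^e}$, quadratic in $P$, such that $Z$ is solenoidal, satisfies (1.2), and*
$$
-\Delta Z+\nabla\pi=-(U+W[P])\cdot\nabla W[P],\qquad|\nabla^mZ|+|y||\nabla^m\pi|\le C_m|P|^2|y|^{-m}.
$$

*Proof.* Let $\mathbf c=\mathbf c[P]$. The field
$$Y_1=\frac1{96\pi}(U\cdot\nabla)(I\Delta-\nabla^2)|y|^3\,\mathbf c$$
is solenoidal and homogeneous of degree zero. Since $\Delta|y|^3=12|y|$, it solves $-\Delta Y_1=-U\cdot\nabla(\mathsf S\mathbf c)$.

By (3.2), the rest $h$ of the right side satisfies $|\nabla^mh|\le C_m|P|^2|y|^{-3-m}$. Extend $h$ smoothly into $\mathcal O$ by a linear operator, and put $Y_2=\mathsf S*h$ and $\pi_2=\mathsf s*h$. Splitting the convolutions at distance $|y|/2$ from $y$ gives
$$|\nabla^mY_2|+|y||\nabla^m\pi_2|\le C_m|P|^2|y|^{-1-m}\log(2+|y|).$$
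With $Y=Y_1+Y_2$, take $Z=Y+W[Y]$ and $\pi=\pi_2+q[Y]$. ∎

From now on each corrector $w$ carries a pressure $q$, and we write $\mathcal Lw=-\Delta w+\nabla q$. With $y=(x-x_k)/a$, define
$$W_k[P](x)=W[P](y),\qquad Z_k[P](x)=aZ[P](y),$$
with pressures $a^{-1}q[P](y)$ and $\pi[P](y)$. Then
$$
\begin{gathered}
\mathcal LW_k[P]=0,\qquad\mathcal LZ_k[P]=-(U+W_k[P])\cdot\nabla W_k[P],\\
|\nabla^mW_k[P]|\le C_m|P|\,a\,d_k^{-1-m},\qquad|\nabla^mZ_k[P]|\le C_m|P|^2a\,d_k^{-m}.
\end{gathered}\tag{5.5}
$$
Each pressure obeys the same bounds as the gradient of its velocity.

Fix $\chi\in C_c^\infty(B_2)$ equal to one near $\overline{B_1}$, and let $\chi_s=\chi((x-x_k)/s)$. If $w$ is solenoidal and has zero flux through spheres around $x_k$, put
$$\mathcal T_sw=\chi_sw-\mathrm{Bog}_s(w\cdot\nabla\chi_s),\qquad\text{with pressure }\chi_sq .$$
Here $\mathrm{Bog}_s$ is the rescaled Bogovskiĭ operator on the annulus $\{s<d_k<2s\}$. It inverts the divergence and maps mean-zero functions in $H^m_0$ boundedly to $H_0^{m+1}$ [15, Section III.3]. The field $\mathcal T_sw$ is solenoidal, equals $w$ for $d_k\le s$, and vanishes for $d_k\ge2s$. On the annulus, $\mathcal T_s$ is bounded in every scale-invariant $H^m$ norm. It therefore preserves the bounds in (5.5) for $s\ge a$. Both $W_k[P]$ and $Z_k[P]$ have zero flux by (1.2).

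Define matrix fields by
$$\Phi^\varepsilon e=e+\sum_k\mathcal T_{\varepsilon/8}W_k[e],\qquad\Theta^\varepsilon e=\mathcal L(\Phi^\varepsilon e),\qquad e\in\mathbb R^3.$$
The columns $\Phi_j^\varepsilon$ lie in $V_\varepsilon$ and satisfy (1.2). Let $\Sigma_j^\varepsilon$ be their stress tensors, including the pressure.

By (3.1) and (5.5), $\Phi^\varepsilon$ is uniformly bounded and tends to $I$ in every $L^q$ with $q<\infty$. The fields $\nabla\Phi_j^\varepsilon$ and $\Sigma_j^\varepsilon$ are bounded in $L^2$ and are $O(\varepsilon)$ in $L^1$, so they tend weakly to zero in $L^2$. The matrix $\Theta^\varepsilon$ is supported in the annuli $\{\varepsilon/8\le d_k\le\varepsilon/4\}$ and is bounded by $Ca\varepsilon^{-3}$. The divergence theorem gives $\int_{B^k}\Theta^\varepsilon=aM$. Hence
$$\Theta^\varepsilon\overset*\rightharpoonup\varrho M\quad\text{in }L^\infty(\Omega).\tag{5.6}$$

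## 6. Compactness and the homogenized system

*Proof of Theorem 4.1.* **Step 1: Compactness.** Lemma 5.2 bounds $u^\varepsilon$ and $p^\varepsilon$. For a smooth vector field $\zeta$ on $\Omega$, not necessarily solenoidal, $\Phi^\varepsilon\zeta$ is bounded in $\mathbf H^1_\varepsilon$. By (3.4), the function $t\mapsto(u^\varepsilon,\Phi^\varepsilon\zeta)$ is bounded in $W^{1,4/3}(S)$. It differs from $(E^\varepsilon u^\varepsilon,\zeta)$ by $o(1)$ in $L^2(S)$.

Thus every Fourier coefficient of $E^\varepsilon u^\varepsilon$ is precompact in $L^2(S)$. The high modes are uniformly small by the $L^2(S;H^1)$ bound. Along a subsequence we obtain (4.1) with $u\in\mathfrak U_0$, and
$$u^\varepsilon\to u\ \text{ in }L^3(Q)\cap L^4(S;L^2),\qquad p^\varepsilon\rightharpoonup p\ \text{ in }L^{4/3}(S;L^2).\tag{6.1}$$

**Step 2: The Brinkman term.** Let $v^\varepsilon$ be bounded in $L^2(S;V_\varepsilon)$ with $v^\varepsilon\to v$ in $L^2(Q)$, and let $\zeta$ be smooth on $\overline Q$. On the obstacles $\Sigma_j^\varepsilon n$ is normal and $v^\varepsilon$ is tangential. Integration by parts and (5.6) give
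$$
\int_{Q_\varepsilon}2\zeta_jD\Phi_j^\varepsilon:Dv^\varepsilon=\int_{Q_\varepsilon}(\Theta^\varepsilon\zeta-\Sigma_j^\varepsilon\nabla\zeta_j)\cdot v^\varepsilon\to\int_Q\varrho M\zeta\cdot v.\tag{6.2}
$$
Put $\zeta^\varepsilon=\Phi^\varepsilon\zeta$. In every $L^q(Q)$ with $q<\infty$,
$$\zeta^\varepsilon\to\zeta,\qquad D\zeta^\varepsilon-\zeta_jD\Phi_j^\varepsilon\to D\zeta,\qquad\operatorname{div}\zeta^\varepsilon\to\operatorname{div}\zeta.\tag{6.3}$$
Let $\zeta$ vanish near $T$ and test (3.4) with $\zeta^\varepsilon$. By (6.1)–(6.3), the limit is (3.4) on $\Omega$ with force $g-\varrho Mu$. General test fields follow by density.

**Step 3: The local energy inequality.** By (4.1) and (6.1), the right side of (3.5) converges. Fix $\varphi\ge0$ and set
$$\mathfrak a(v,\zeta)=\int_Q\varphi\,(2Dv:D\zeta+\varrho Mv\cdot\zeta).$$
From (6.2) and (6.3), $\int2\varphi Du^\varepsilon:D\zeta^\varepsilon\to\mathfrak a(u,\zeta)$. Applying (6.2) to $v^\varepsilon=\Phi_i^\varepsilon$, with $\varphi\zeta_i\zeta$ in place of $\zeta$, we also get $\int2\varphi|D\zeta^\varepsilon|^2\to\mathfrak a(\zeta,\zeta)$. Since $\int\varphi|Du^\varepsilon-D\zeta^\varepsilon|^2\ge0$,
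$$\liminf\int_{Q_\varepsilon}2\varphi|Du^\varepsilon|^2\ge2\mathfrak a(u,\zeta)-\mathfrak a(\zeta,\zeta).$$
Letting $\zeta\to u$ in $L^2(S;H^1)$ gives (3.5) with force $g-\varrho Mu$. ∎

## 7. Regularity at most spatial points

In this section $u$ is a suitable flow in $\Omega$ with force $f\in L^2(Q)$ and datum in $V_0$. Absorbing a gradient into the pressure, we assume $\operatorname{div}f=0$. We use the classical facts
$$
\begin{gathered}
u\in L^{10/3}(Q),\qquad p\in L^{5/3}(Q),\qquad\partial_tu,\nabla^2u,\nabla p\in L^{5/4}(Q),\\
u\in W^{2,1}((0,t_1)\times\Omega)\quad\text{for some }t_1\in(0,T).
\end{gathered}\tag{7.1}
$$
The first line follows from interpolation, the Calderón–Zygmund inequality and maximal regularity for the heat equation. The second follows from local strong solvability and weak–strong uniqueness. See [24] for these arguments.

**Lemma 7.1.** *The function $u^*(x)=\operatorname{ess\,sup}_t|u(t,x)|$ belongs to $L^{5/3}(\Omega)$.*

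*Proof.* For a.e. $x$,
$$u^*(x)^{5/3}\le\frac1T\int_S|u|^{5/3}\,dt+\frac53\int_S|u|^{2/3}|\partial_tu|\,dt .$$
Integrate in $x$, using $|u|^{2/3}\in L^5(Q)$ and $\partial_tu\in L^{5/4}(Q)$. ∎

**Proposition 7.2.** *For small $r>0$ there are closed sets $\mathcal G_r\subset\Omega$ with $|\Omega\setminus\mathcal G_r|=o(r^{4/3})$ whose $r/32$-neighbourhoods $\mathcal N_r$ satisfy*
$$\int_{S\times\mathcal N_r}\big(|\partial_tu|^2+|\nabla^2u|^2\big)\le Cr^{-2}|\log r|^2 .$$
*The constant depends on $u$ and $f$ but not on $r$.*

*Proof.* Let $\mathcal H(x)=\int_S(|u|^{10/3}+|p|^{5/3}+|f|^2)\,dt$. For a small absolute constant $c_0\le1$, put
$$\mathcal G_r=\{\mathcal M\mathcal H\le c_0r^{-4/3}\}.$$
The bound on the complement follows from $|\{\mathcal M\mathcal H>s\}|\le Cs^{-1}\int_{\{\mathcal H>s/2\}}\mathcal H=o(s^{-1})$. By (7.1), it suffices to estimate the integral over $S'=(t_1/2,T)$. Fix $x_0\in\mathcal G_r$, and assume $r<1/4$ and $2r^2<t_1/4$.

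**Step 1: Scales above $r$.** Let $t_0\in[t_1/4,T]$ and $r\le R\le4$. The mean of $|u|^{10/3}+|p|^{5/3}+|f|^2$ over $(t_0-2r^2,t_0)\times B_{2R}(x_0)$ is at most $c_0r^{-10/3}$. Use the local energy inequality with a cut-off on this cylinder satisfying $|\partial_t\varphi|+|\Delta\varphi|+|\nabla\varphi|^2\le Cr^{-2}$. Hölder's inequality gives
$$
\sup_{t_0-r^2<t\le t_0}\langle|u(t)|^2\rangle_{B_R(x_0)}+\int_{t_0-r^2}^{t_0}\langle|\nabla u|^2\rangle_{B_R(x_0)}\le Cc_0^{3/5}r^{-2}.\tag{7.2}
$$

**Step 2: Scales below $r$.** For $x\in B_r(x_0)$ and $s\le r$, let $\mathcal C_s=(t_0-s^2,t_0]\times B_s(x)$ and
$$
\mathsf E(s)=\frac1s\sup_{t_0-s^2<t\le t_0}\int_{B_s(x)}|u|^2+\frac1s\int_{\mathcal C_s}|\nabla u|^2,\qquad\mathsf P(s)=s^{-4/3}\|p\|_{L^{3/2}(\mathcal C_s)}.
$$
By Step 1, $\mathsf E(r)+\mathsf P(r)\le Cc_0^{3/5}$. For $\kappa\le1/4$ we have the standard inequalities
$$
\begin{aligned}
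\mathsf E(\kappa s)&\le C\kappa^2\mathsf E+C\kappa^{-2}\big(\mathsf E+\mathsf P+s^{1/2}\|f\|_{L^2(Q)}\big)\mathsf E^{1/2},\\
\mathsf P(\kappa s)&\le C\kappa^{2/3}\mathsf P+C\kappa^{-4/3}\mathsf E,
\end{aligned}
$$
where the right sides are evaluated at $s$ and $C$ is absolute.

To verify them, rescale to $s=1$ and $(t_0,x)=0$. Interpolation gives $\|u\|^2_{L^3(\mathcal C_1)}\le C\mathsf E$. For the first inequality, let $\varphi$ be a cut-off of $\kappa^2$ times the heat kernel at time $\kappa^2-t$. Then $\varphi\ge c\kappa^{-1}$ on $\mathcal C_\kappa$, $\varphi+|\nabla\varphi|\le C\kappa^{-2}$, and $|\partial_t\varphi+\Delta\varphi|\le C\kappa^2$. Insert $\varphi$ in the local energy inequality. For the second, split $p$ into the double Riesz transform of $1_{B_1}u\otimes u$ and a function harmonic in $B_1$.

Put $X=\mathsf E+\kappa^{-7}\mathsf P^2$. Since $\kappa^{-2}\mathsf P\mathsf E^{1/2}\le\kappa^2\mathsf E+\kappa^{-6}\mathsf P^2$, we obtain
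$$X(\kappa s)\le C_1\kappa X(s)+C_\kappa\big(X(s)^{3/2}+X(s)^2+s\|f\|^2_{L^2(Q)}\big).$$
Fix $\kappa$ with $C_1\kappa\le\frac12\kappa^{1/2}$. Let $\eta>0$ satisfy $C_\kappa(\eta^{1/2}+\eta)\le\frac14\kappa^{1/2}$; it will be reduced once more in Step 3. Choose $c_0$ so that $X(r)\le\eta$, and take $r$ so small that $C_\kappa r\|f\|^2_{L^2(Q)}\le\frac14\kappa^{1/2}\eta$. Induction gives $X(\kappa^mr)\le\eta\kappa^{m/2}$. Therefore
$$\int_{B_s(x)}|u(t)|^2\le C\eta\,s\,(s/r)^{1/2}\qquad(x\in B_r(x_0),\ s\le r,\ t\ge t_1/4).$$

Let $b=u$ on $(t_1/4,T)\times B_r(x_0)$ and $b=0$ elsewhere in $S\times\mathbb R^3$. Summation over dyadic shells gives $\int|b(t,y)|^2|x-y|^{-1}dy\le C\eta$ for all $x\in\mathbb R^3$. Hence
$$\iint\frac{|bh|(x)\,|bh|(y)}{|x-y|}\,dx\,dy\le\iint\frac{|h(x)|^2|b(y)|^2}{|x-y|}\,dx\,dy\le C\eta\|h\|_2^2 .$$
This estimate and its dual read
$$\|bh\|_{\dot H^{-1}}\le C\eta^{1/2}\|h\|_2,\qquad\|bh\|_2\le C\eta^{1/2}\|\nabla h\|_2.\tag{7.3}$$

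**Step 3: Second derivatives.** The vorticity satisfies $\partial_t\omega-\Delta\omega=\operatorname{curl}(f-\omega\times u)$. Take a cut-off $\psi$ supported in $(t_1/4,T]\times B_r(x_0)$ and equal to one on $S'\times B_{r/2}(x_0)$, with $|\partial_t\psi|+|\nabla^2\psi|+|\nabla\psi|^2\le Cr^{-2}$. Then $\xi=\psi\omega\in L^2(S\times\mathbb R^3)$ solves
$$\partial_t\xi-\Delta\xi+\operatorname{curl}(\xi\times b)=\Upsilon,$$
where
$$\Upsilon=\operatorname{curl}(\psi f)-\nabla\psi\times(f-\omega\times b)+(\partial_t\psi+\Delta\psi)\omega-2\partial_j(\omega\,\partial_j\psi).$$
By (7.3) and the inequality $\|h\|_{L^2(B_r)}\le Cr\|\nabla h\|_{L^2(\mathbb R^3)}$,
$$\|\Upsilon\|_{L^2(S;\dot H^{-1})}\le CK(x_0),\qquad K(x_0):=\big\||f|+r^{-1}|\nabla u|\big\|_{L^2(S\times B_r(x_0))}.$$

Let $\mathcal K\xi=\int_0^te^{(t-s)\Delta}\operatorname{curl}(\xi\times b)\,ds$. By (7.3) and the $L^2$ estimates for the heat equation, $\mathcal K$ has norm at most $C\eta^{1/2}$ both on $L^2(S;L^2)$ and on $L^2(S;\dot H^1)$. Choose $\eta$ so that this is at most $\frac12$. The identity
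$$(I+\mathcal K)\xi=\int_0^te^{(t-s)\Delta}\Upsilon\,ds$$
holds in the first space, and its right side lies in both. The Neumann series converges in both spaces, so $\|\nabla\xi\|_{L^2}\le CK(x_0)$.

Interior estimates for $-\Delta u=\operatorname{curl}\omega$ now bound $\nabla^2u$ in $L^2(S'\times B_{r/4}(x_0))$ by $CK(x_0)$. Applying (7.3) to a cut-off of $\nabla u$ gives the same bound for $u\cdot\nabla u$ on $S'\times B_{r/8}(x_0)$.

Let $x_0$ run through a maximal $r/16$-separated subset of $\mathcal G_r$. The balls $B_{r/8}(x_0)$ cover the $r/16$-neighbourhood $\mathcal N'$ of $\mathcal G_r$, and the balls $B_r(x_0)$ have bounded overlap. Thus
$$\int_{S'\times\mathcal N'}\big(|\nabla^2u|^2+|u\cdot\nabla u|^2\big)\le Cr^{-2}.\tag{7.4}$$

**Step 4: The time derivative.** Write
$$\partial_tu=\Delta u+f-\mathbb P(1_{\mathcal N'}\,u\cdot\nabla u)-\mathbb P(1_{\Omega\setminus\mathcal N'}\,u\cdot\nabla u).$$
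By (7.4), the first three terms are $O(r^{-1})$ in $L^2(S'\times\mathcal N_r)$. Off the diagonal, the kernel of $\mathbb P$ is bounded by $C|x-y|^{-3}$. At $x\in\mathcal N_r$, the last term is therefore at most
$$C\sum_R\langle|u||\nabla u|\rangle_{B_R(x)}\le Cr^{-1}\sum_R\langle|\nabla u|^2\rangle^{1/2}_{B_R(x)}.$$
Here $R$ runs through the dyadic numbers in $[r/32,1]$, and we used (7.2). There are $O(|\log r|)$ summands, and each has $L^2(Q)$ norm $\|\nabla u\|_{L^2(Q)}$. ∎

## 8. The recovery sequence

We first check that suitability survives the addition of a regular field.

**Lemma 8.1.** *Let $v$ be a suitable flow in $\Omega$ with force $f$ and datum in $V_0$. Let $\varepsilon\ge0$, and let $w\in W^{2,1}(Q_\varepsilon)$ be solenoidal, with a pressure $q\in L^2(S;H^1(\Omega_\varepsilon))$. Assume*
$$\mathcal R:=\partial_tw+\mathcal Lw+(v+w)\cdot\nabla w+w\cdot\nabla v\in L^2(Q_\varepsilon).$$
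*If $\varepsilon>0$, assume also that $v\in W^{2,1}(S\times B_{2a}(x_k))$ for all $k$ and that $v+w$ satisfies (1.2). Then $v+w$ is a suitable flow in $\Omega_\varepsilon$ with force $f+\mathcal R$ and datum $v(0)+w(0)$.*

*Proof.* Let $p$ be the pressure of $v$. By (7.1), the momentum equation for $v+w$ holds a.e., with the pressure $p+q$ normalized to mean zero. We localize the test functions by a partition of unity. Near $t=0$ and near the obstacles, $v+w$ lies in $W^{2,1}$ and the pressure gradient lies in $L^2$. There, integration by parts gives (3.4) and equality in (3.5).

Now consider test functions compactly supported in $Q_\varepsilon$, for which (3.4) is clear. Let $\mathcal D(v,p)$ be the right side of (3.5) minus the left, with the force replaced by $\partial_tv+v\cdot\nabla v-\Delta v+\nabla p$. It vanishes for smooth solenoidal fields.

Every term of $\mathcal D(v+w,p+q)-\mathcal D(v,p)$ contains $w$ or $q$. Each such term is continuous under space–time mollification of $v,p,w,q$. Indeed, $\partial_tv$, $\Delta v$, $\nabla p$ and $|v||\nabla v|$ lie in $L^{5/4}$ and are paired with $w\in L^{10}$. The term $|v|^2|\nabla w|$ has three factors in $L^{10/3}$, and the remaining terms are more regular. Hence $\mathcal D(v+w,p+q)=\mathcal D(v,p)\ge0$. ∎

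### 8.1. Moving the flow

Let $u,g$ be as in Theorem 4.2, let $f=g-\varrho Mu$, and let $t_1$ be as in (7.1). Constants may now depend on $u$ and $g$. We use the scales
$$r=\varepsilon^{9/4},\qquad\ell=\varepsilon^{9/5},\qquad\sigma=\varepsilon^{5/4}.$$
Thus $a\ll r\ll\ell\ll\sigma\ll\varepsilon$ and $r^{4/3}=\ell^{5/3}=\varepsilon^3$.

Let $\jmath_s$ be a standard radial mollifier supported in $B_s$. To a solenoidal field $v$ on $Q$ we attach the functions of time
$$
U_k=(\jmath_a*v)(x_k),\qquad P_k(y)=U_k+a\,(\jmath_a*\nabla v)(x_k)\,y,\qquad\bar U_k=(\jmath_\sigma*v)(x_k).
$$
We also put
$$m_k=|P_k|+|\bar U_k|,\qquad\tau_k^2=\int_{S\times B_{2a}(x_k)}\big(|\partial_tv|^2+|\nabla^2v|^2\big).$$

**Lemma 8.2.** *There are suitable flows $v=v^\varepsilon$ in $\Omega$, with forces $f^\varepsilon$, that lie in $W^{2,1}((0,t_1)\times\Omega)$, are bounded in $L^\infty(0,t_1;H^1)$, and satisfy*
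$$v(0)\to u_0\ \text{ in }L^2(\Omega),\qquad v\to u,\quad f^\varepsilon+\Theta^\varepsilon v\to g\ \text{ in }L^2(Q).\tag{8.1}$$
*Moreover, for some $\Lambda=\Lambda_\varepsilon\ge1$ with $\Lambda\ell\to0$,*
$$\max_k\sup_tm_k\le\Lambda,\qquad\sum_k\int_Sm_k^{10/3}\le C\varepsilon^{-3},\tag{8.2}$$
$$\sum_k\int_S|P_k-\bar U_k|^2\le C\varepsilon^{-3}\sigma^2,\qquad\sum_k\int_S|\partial_t\bar U_k|^2\le C\varepsilon^{-3}\sigma^{-3},\tag{8.3}$$
$$\sum_k\int_{S\times B^k}\Big(\frac{|\nabla v|^2}{(d_k+a)^2}+\frac{|v-U_k|^2}{(d_k+a)^4}\Big)\le C\varepsilon^{-2},\tag{8.4}$$
$$\sum_k\int_S|\partial_tP_k|^2\le C\varepsilon^{-3}r^{-2}|\log\varepsilon|^2,\qquad\sum_k\tau_k^2\to0.\tag{8.5}$$

*Proof.* **Step 1: The translation.** We first obtain (8.2)–(8.5) for $u_h=u(\cdot,\cdot+h)$. Let $h$ be uniformly distributed in $B_{\varepsilon/2}$. Since the centres are $\varepsilon$-separated, every $\Psi\ge0$ satisfies
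$$\mathbb E\sum_k\Psi(x_k+h)\le C\varepsilon^{-3}\int_\Omega\Psi.\tag{8.6}$$
In particular, the probability that some $x_k+h$ lies outside $\mathcal G_r$ is $\varepsilon^{-3}o(r^{4/3})=o(1)$.

Next, $m_k\le C\mathcal Mu^*(x_k+h)$, and $\mathcal Mu^*\in L^{5/3}$ by Lemma 7.1. For fixed $\delta>0$, the probability that $\mathcal Mu^*(x_k+h)>\delta/\ell$ for some $k$ is at most
$$C\varepsilon^{-3}|\{\mathcal Mu^*>\delta/\ell\}|\le C\delta^{-5/3}\int_{\{\mathcal Mu^*>\delta/\ell\}}(\mathcal Mu^*)^{5/3}\to0 .$$
Letting $\delta\to0$ slowly gives the first part of (8.2), with probability $1-o(1)$.

The sums in (8.2)–(8.4) have the form in (8.6). The corresponding integrals $\int\Psi$ are bounded, in order, by
$$
C\|u\|^{10/3}_{L^{10/3}(Q)},\qquad C\sigma^2\|\nabla u\|^2_{L^2(Q)},\qquad\|\jmath_\sigma*\partial_tu\|^2_{L^2(Q)},\qquad C\|\nabla u\|^2_{L^2(Q)}\int_{B_\varepsilon}\frac{dy}{(|y|+a)^2}.
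$$
For the last bound we used $\|u(\cdot+y)-\jmath_a*u\|_2\le(|y|+a)\|\nabla u\|_2$; that bound is $O(\varepsilon)$. The third is $O(\sigma^{-3})$, because $\partial_tu=\Delta u+\mathbb P(f-u\cdot\nabla u)$ with $u\cdot\nabla u\in L^2(S;L^1)$.

For (8.5), take
$$\Psi(x)=1_{\mathcal G_r}(x)\int_S\langle|\partial_tu|^2+|\nabla^2u|^2\rangle_{B_{2a}(x)}\,dt .$$
Since $2a<r/32$, Proposition 7.2 gives $\int\Psi\le Cr^{-2}|\log\varepsilon|^2$. If $x_k+h\in\mathcal G_r$, then
$$\int_S|\partial_tP_k|^2+a^{-3}\tau_k^2\le C\Psi(x_k+h).$$
Also $a^3\varepsilon^{-3}r^{-2}\le C\varepsilon^{3/2}$.

By Markov's inequality, each of the five sums exceeds ten times its expectation with probability at most $1/10$. For small $\varepsilon$, some $h=h_\varepsilon$ therefore satisfies all the requirements. As $h_\varepsilon\to0$, the translates of $u$, $f$ and $u_0$ converge in $L^2$.

**Step 2: Removing the oscillation of the drag.** Fix a smooth field $\hat u$ on $\overline Q$. For each $t$, solve on $\Omega$
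$$z-\Delta z+\nabla q=(\varrho M-\Theta^\varepsilon)\hat u,\qquad\operatorname{div}z=0 .$$
The fields $z,\partial_tz,\partial_t^2z$ are bounded in $W^{2,4}(\Omega)$, uniformly in $t$. By (5.6) they tend weakly to zero for each $t$. The embedding $W^{2,4}\subset C^1$ is compact, and the balls $B_{2a}(x_k)$ have vanishing total volume. Hence
$$\sup_Q\big(|z|+|\nabla z|+|\partial_tz|\big)+\sum_k\int_{S\times B_{2a}(x_k)}|\nabla^2z|^2\to0.\tag{8.7}$$

By Lemma 8.1, $v=u_h+z$ is a suitable flow in $\Omega$. Its force is $f^\varepsilon=f+(\varrho M-\Theta^\varepsilon)\hat u+o(1)$ in $L^2(Q)$, so
$$f^\varepsilon+\Theta^\varepsilon v-g=(\Theta^\varepsilon-\varrho M)(u-\hat u)+o(1).$$
Let $\hat u=\hat u^\varepsilon$ tend to $u$ in $L^2(Q)$ so slowly that (8.7) and this expansion remain valid. Then (8.1) holds.

The coefficients $U_k,P_k,\bar U_k$ depend linearly on the field. A field with $|z|+|\nabla z|+|\partial_tz|\le1$ has $m_k\le C$ and satisfies the bounds on the sums in (8.2)–(8.4) and the first bound in (8.5). Together with (8.7), this shows that adding $z$ preserves (8.2)–(8.5), after enlarging $\Lambda$ and $C$ by fixed factors. ∎

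### 8.2. Restoring the boundary conditions

Let $v$ be given by Lemma 8.2, and put $e_k=v-P_k((x-x_k)/a)$. In $B^k\cap\Omega_\varepsilon$ define $w=w^0+w^1+w^2+w^3$, where
$$
\begin{aligned}
w^0&=-\mathcal T_ae_k,&\qquad w^1&=\mathcal T_\ell W_k[P_k],\\
w^2&=\mathcal T_\ell Z_k[P_k],&\qquad w^3&=(\mathcal T_{\varepsilon/8}-\mathcal T_\ell)W_k[\bar U_k].
\end{aligned}
$$
The field $w^0$ has zero pressure. Outside the balls $B^k$, set $w=0$.

The term $w^0$ makes $v$ affine near the obstacle, $w^1$ restores the boundary conditions, and $w^2$ compensates for the inertia of $w^1$. The term $w^3$ continues $w^1$ up to the scale $\varepsilon$, with a coefficient that is more regular in time.

The field $w$ is solenoidal and belongs to $W^{2,1}(Q_\varepsilon)$. For $d_k<a$,
$$v+w=P_k((x-x_k)/a)+W_k[P_k]+Z_k[P_k],$$
so $v+w$ satisfies (1.2).

**Lemma 8.3.** *With $\mathcal R$ as in Lemma 8.1,*
$$\|\mathcal R-\Theta^\varepsilon v\|_{L^2(Q_\varepsilon)}+\|w\|_{L^\infty(S;L^{10/3}(\Omega_\varepsilon))}\to0 .$$

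*Proof.* In this proof $\|\cdot\|$ is the norm of $L^2(Q_\varepsilon)$. Let $w'=w^1+w^2+w^3$. We may assume $\Lambda\ell\le1$, and then (5.5) gives
$$|w'|+d_k|\nabla w'|\le Cm_k\,a/d_k\quad\text{in }B^k\cap\Omega_\varepsilon.\tag{8.8}$$
In $B^k\cap\Omega_\varepsilon$ we have $\mathcal R=I_1+\dots+I_5$, where
$$
\begin{gathered}
I_1=\partial_tw',\qquad I_2=(v-U_k)\cdot\nabla w'+w'\cdot\nabla v,\\
I_3=\mathcal Lw^2+(U_k+w')\cdot\nabla w',\qquad I_4=\mathcal L(w^1+w^3),\\
I_5=\partial_tw^0-\Delta w^0+(v+w)\cdot\nabla w^0+w^0\cdot\nabla(v+w').
\end{gathered}
$$

**Step 1: The time derivative.** Since $Z$ is quadratic and $\ell m_k\le1$,
$$|I_1|\le C\big(|\partial_tP_k|1_{\{d_k<2\ell\}}+|\partial_t\bar U_k|\big)\,a/d_k .$$
By (8.3) and (8.5),
$$\|I_1\|^2\le Ca^2\varepsilon^{-3}\big(\ell r^{-2}|\log\varepsilon|^2+\varepsilon\sigma^{-3}\big)\le C\big(\varepsilon^{3/10}|\log\varepsilon|^2+\varepsilon^{1/4}\big).$$

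**Step 2: Interaction with the possibly singular flow.** By (8.8), (8.2) and (8.4),
$$\|I_2\|^2\le C\Lambda^2a^2\varepsilon^{-2}\le C\ell^{-2}\varepsilon^4=C\varepsilon^{2/5}.$$

**Step 3: Inertia.** For $d_k<\ell$ the truncations are inactive and $w^3=0$. The equation for $Z_k$ in (5.5) leaves
$$I_3=(U_k+w')\cdot\nabla w^2+w^2\cdot\nabla w^1,\qquad|I_3|\le C\frac{m_k^3\,a}{d_k}\le C\frac{m_k^2\,a}{\ell\,d_k}.$$
For $d_k\ge\ell$, both terms of $I_3$ are bounded by $Cm_k^2a/d_k^2$. Using (8.2) and $\varepsilon^3=\ell^{5/3}$, we get
$$\|I_3\|^2\le C\frac{a^2}{\ell}\sum_k\int_Sm_k^4\le C\frac{\varepsilon^3}{\ell}\Lambda^{2/3}=C(\Lambda\ell)^{2/3}\to0 .$$
At the critical size no power of $\varepsilon$ is left here. The smallness comes entirely from $\Lambda\ell\to0$.

**Step 4: The drag.** By linearity,
$$I_4=\mathcal L\mathcal T_\ell W_k[P_k-\bar U_k]+\Theta^\varepsilon\bar U_k .$$
The first term is supported in $\{\ell\le d_k\le2\ell\}$ and is bounded by $Ca\ell^{-3}|P_k-\bar U_k|$. By (8.3) and (8.4),
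$$\|I_4-\Theta^\varepsilon v\|^2\le Ca^2\ell^{-3}\varepsilon^{-3}\sigma^2+C\sum_k\int_{S\times B^k}|\bar U_k-v|^2\le C(\varepsilon^{1/10}+\varepsilon^2).$$

**Step 5: The affine replacement.** We regard $e_k$ and $w^0$ as fields on the whole ball $B_{2a}(x_k)$ and take spatial norms there. The $\jmath_a$-averages of $e_k$ and $\nabla e_k$ at $x_k$ vanish. Poincaré's inequality and the bounds for $\mathcal T_a$ give, for a.e. $t$,
$$\sum_{m=0}^2a^{m-2}\big(\|\nabla^me_k\|_2+\|\nabla^mw^0\|_2\big)\le C\|\nabla^2v\|_2,\qquad\|\partial_tw^0\|_2\le C\|\partial_tv\|_2 .$$
By the rescaled Sobolev inequalities,
$$\|e_k\|_\infty+\|w^0\|_\infty+\|\nabla e_k\|_3\le Ca^{1/2}\|\nabla^2v\|_2 .$$
Since $w^0(t)\in H^2_0$, we have $\frac d{dt}\|\nabla w^0\|_2^2=-2(\partial_tw^0,\Delta w^0)$. Therefore
$$\sup_t\big(\|w^0\|_6+\|\nabla w^0\|_2\big)\le C\tau_k.\tag{8.9}$$

In $B_{2a}(x_k)\cap\Omega_\varepsilon$ write $v+w'=e_k+\psi$, where $|\psi|+a|\nabla\psi|\le C\Lambda$. On this set, the linear terms of $I_5$ have space–time $L^2$ norm at most $C\tau_k$. The terms containing $\psi$ have norm at most $C\Lambda a\tau_k$. The remaining terms $(e_k+w^0)\cdot\nabla w^0+w^0\cdot\nabla e_k$ have norm at most $Ca^{1/2}\tau_k^2$. Thus $\|I_5\|^2\le C\sum_k\tau_k^2\to0$.

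**Step 6: Smallness of $w$.** By (8.8),
$$\sup_t\|w'\|_{10/3}^{10/3}\le C\varepsilon^{-3}a^3\Lambda^{10/3}\le C(\Lambda\ell)^{10/3}\to0 .$$
By (8.9) and (8.5), $w^0\to0$ in $L^\infty(S;H^1(\Omega))$. ∎

### 8.3. Matching the initial data

*Proof of Theorem 4.2.* By Lemmas 8.1–8.3, $b=v+w$ is a suitable flow in $\Omega_\varepsilon$ with force $g_b=f^\varepsilon+\mathcal R$. Moreover, $b\to u$ and $g_b\to g$ in $L^2(Q)$, and
$$\gamma:=\|u_0^\varepsilon-b(0)\|_2\to0 .$$
On $(0,t_1)$, the field $b$ lies in $W^{2,1}$ and is bounded in $L^\infty(0,t_1;L^{10/3})$ uniformly in $\varepsilon$.

Apply Lemma 5.3(i) on $(0,t_1)$ with datum $u_0^\varepsilon$, force $g_b$ and $\delta=K\gamma$, where $K$ is fixed below. We obtain a suitable flow $\tilde u$ with force $g_b+\mathfrak f$. Let $\xi=\tilde u-b$ and $y=\|\xi\|_2^2$.

We perform the weak–strong computation with a weight $\varphi(t)\ge0$. It combines (3.5) for $\tilde u$, the energy equality for $b$, and each of the two equations tested with $\varphi$ times the other solution. The regularity of $b$ justifies these tests. The result is $\operatorname{ess\,lim\,sup}_{t\to0}y\le\gamma^2$ and, in distributions,
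$$\tfrac12y'+2\|D\xi\|_2^2\le\int_{\Omega_\varepsilon}(\xi\cdot\nabla\xi)\cdot b-\delta\sqrt y .$$
The integral is at most
$$\|b\|_{10/3}\|\xi\|_5\|\nabla\xi\|_2\le C\|\xi\|_2^{1/10}\|\xi\|_{H^1}^{19/10}.$$
By (5.1) and Young's inequality, $y'\le C_2y-2\delta\sqrt y$, with $C_2$ independent of $\varepsilon$ and $K$. In particular $y\le\gamma^2e^{C_2t_1}$.

Take $K=\max\{C_2e^{C_2t_1/2},4/t_1\}$. Then $y'\le-\delta\sqrt y$. So $y$ has a nonincreasing representative, and
$$\sqrt{y(t)}\le\max\{\gamma-\delta t/2,\,0\}.$$
Hence $\tilde u=b$ on $(t_1/2,t_1)$. On this interval the two equations show that $\mathfrak f$ is the gradient of the difference of the pressures. Since $\mathfrak f\in H_\varepsilon$, it vanishes there and the pressures agree.

Define $(u^\varepsilon,g^\varepsilon)=(\tilde u,g_b+\mathfrak f)$ for $t<t_1$, and $(u^\varepsilon,g^\varepsilon)=(b,g_b)$ for $t>t_1/2$. A partition of unity in time shows that $u^\varepsilon$ is a suitable flow with datum $u_0^\varepsilon$ and force $g^\varepsilon$. Both $u^\varepsilon-b$ and $g^\varepsilon-g_b$ are $O(\gamma)$ in $L^\infty(S;L^2)$. Thus $u^\varepsilon\to u$ and $g^\varepsilon\to g$ in $L^2(Q)$. The gradients converge weakly by Lemma 5.2. ∎

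## 9. Proofs of the results on the control problems

We return to general $\nu$ and $\mathrm{Re}$. Let $\Xi\in\mathcal A_\varepsilon$ with $\varepsilon>0$. Add $\lambda$ times (5.3) to the kinetic energy inequality obtained from (3.5). The coupling terms cancel. By (5.4), (5.1) and Grönwall's inequality, a bound on $\theta$ in $L^2(Q_\varepsilon)$ gives a bound on $u$ in $\mathfrak U_\varepsilon$. With Lemma 5.4(i) we conclude that, uniformly in $\varepsilon$,
$$\|\theta\|_{L^2(Q_\varepsilon)}\le C\quad\Longrightarrow\quad\|u\|_{\mathfrak U_\varepsilon}+\|\phi\nabla\mu\|_{L^2(Q_\varepsilon)}\le C'.\tag{9.1}$$

*Proof of Theorem 4.3.* (i) The controls are bounded. By (9.1), so are the forces $g^\varepsilon=\theta^\varepsilon-\lambda\phi^\varepsilon\nabla\mu^\varepsilon$. Extract weak limits $\theta$ and $g$, and apply Theorem 4.1. Lemma 5.4(ii) then gives $\Xi^\varepsilon\overset{\rm oc}\rightharpoonup\Xi$ and $g=\theta-\lambda\phi\nabla\mu$, so $\Xi\in\mathcal A_0$. The same argument applies within any oc-convergent subsequence. The tracking terms are continuous under oc-convergence, and the control term is lower semicontinuous.

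(ii) Apply Theorem 4.2 to $u$ with $g=\theta-\lambda\phi\nabla\mu$. Let $(\phi^\varepsilon,\mu^\varepsilon)$ be the phase pair of $u^\varepsilon$, and set
$$\theta^\varepsilon=g^\varepsilon+\lambda\phi^\varepsilon\nabla\mu^\varepsilon .$$
Then $\Xi^\varepsilon\in\mathcal A_\varepsilon$. By Lemmas 5.2 and 5.4(ii), $\theta^\varepsilon\to\theta$ strongly and $\Xi^\varepsilon\overset{\rm oc}\rightharpoonup\Xi$. All three terms of the cost converge. ∎

*Proof of Theorem 4.4.* Lemma 5.3(i) with $\delta=0$ provides a suitable flow with datum $u_0^\varepsilon$ and zero force. With its phase pair and the control $\lambda\phi\nabla\mu$, it forms an element of $\mathcal A_\varepsilon$. Lemmas 5.2 and 5.4 then give $\mathbf m_\varepsilon\le C$.

For fixed $\varepsilon>0$, a minimizing sequence has bounded controls. By (9.1) and Lemmas 5.3(ii) and 5.4(ii), a subsequence converges to an admissible element. This element is optimal by lower semicontinuity.

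Let $\Xi^\varepsilon$ be optimal. By Theorem 4.3(i), every subsequence has an oc-convergent subsequence. Its limit $\Xi$ lies in $\mathcal A_0$, and along it
$$\mathbf m_0\le J_0(\Xi)\le\liminf\mathbf m_\varepsilon .$$
Theorem 4.3(ii) gives $\limsup\mathbf m_\varepsilon\le\mathbf m_0$ for the whole sequence. Thus $\mathbf m_\varepsilon\to\mathbf m_0$, and every such $\Xi$ is optimal. The total costs and the tracking terms converge, so $\|\theta^\varepsilon\|_{L^2(Q)}\to\|\theta\|_{L^2(Q)}$. Together with weak convergence, this gives strong convergence of the controls. ∎
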